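\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\theoremstyle{definition}
\newtheorem*{defn*}{Definition}
\theoremstyle{plain}
\newtheorem*{crit*}{Criterion}

\newcommand{\id}{\mathbb{I}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\sgn}{sgn}

\title{Bell nonlocality thresholds of noisy GHZ states\\ for arbitrary measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how much noise destroys the Bell nonlocality of a Greenberger--Horne--Zeilinger (GHZ) state of many parties, with no restriction on the measurements or on the Bell inequality. If each qubit is depolarized with visibility $p$, the $N$-qubit GHZ state has a local hidden variable model for all POVMs and every $N$ if and only if $p\le 2/\pi$. Under global white noise the critical visibility is $2(2/\pi)^N$ up to an exponentially small relative error, so \.{Z}ukowski's inequality of 1993 is asymptotically optimal. In local dimension $d$ the critical visibility is $(\frac2\pi\sin\frac\pi d)^N$ up to a factor depending only on $d$. The models rest on a fact of planar convex geometry: when the hidden variable is an angle, a measurement can be simulated as soon as each of its two-outcome coarse-grainings can. We also show that, under local noise and for large $N$, equatorial measurements are strictly suboptimal. As an application, we find incompatible qubit measurements that are local on every GHZ state, which settles the GHZ case of a question of Pl\'avala, G\"uhne and Quintino.
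\end{abstract}

\section{Introduction}
\label{intro}

One good inequality suffices to prove that a quantum state is Bell nonlocal \cite{bell}. Proving that a state is local is harder, because a single hidden variable model must account for every measurement that the parties could make \cite{werner,barrett}. The amount of noise at which nonlocality disappears is therefore known for very few states. For the two-qubit Werner state it is $1/K_G(3)$, for projective measurements \cite{agt} and also for POVMs \cite{zzbc}, but the Grothendieck constant $K_G(3)$ is known only through bounds.

The standard multipartite example is the GHZ state \cite{ghz} mixed with white noise. For $N$ qubits, Mermin's inequality detects nonlocality above the visibility $2^{(1-N)/2}$ \cite{mermin}. \.{Z}ukowski's inequality, which uses all measurement directions on the equator of the Bloch sphere, does so above $2(2/\pi)^N$ \cite{zukowski}. Much of the later progress has been numerical. Brierley, Navascu\'es and V\'ertesi \cite{bnv} asked for the three-qubit threshold in the limit of infinitely many settings. Using Gilbert's algorithm, they lowered the upper bound of \cite{palvertesi} to $0.4932$. Refinements of their method have produced inequalities for up to ten parties \cite{fw,symmetric}. Geometric inequalities for qudits appear in \cite{wiesniak}.

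Much less is known about local models. There is a numerical model for projective measurements on three qubits \cite{fw}, and there are models restricted to equatorial projective measurements \cite{symmetric}. For general $N$ and general measurements one has the separability threshold $1/(1+2^{N-1})$ \cite{durcirac} and the bounds of Loubenets \cite{loubenets}. These leave open even the exponential rate of the critical visibility.

There is a similar gap when the noise acts on each qubit separately \cite{laskowski,chaves}. At visibility $1/2$ per qubit all measurements become jointly measurable \cite{zhangchitambar,renner}, so all states are local, whereas \.{Z}ukowski's inequality needs a visibility above $2/\pi$. Pl\'avala, G\"uhne and Quintino \cite{pgq} proved that at every visibility above $1/2$ \emph{some} multiqubit state is nonlocal. They asked whether the states in their theorem can be taken from a known family, such as the GHZ states.

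To state our results we need two definitions. All POVMs have finitely many outcomes, with no bound on their number.

\begin{defn*}
Locality: A Hermitian operator $\rho$ of unit trace on $(\mathbb C^d)^{\otimes N}$ is \emph{local} if there are a random variable $\xi$ and conditional distributions $P_j(a|M,\xi)$ such that
\[
\tr\big(\rho\, M^1_{a_1}\otimes\dots\otimes M^N_{a_N}\big)=\E_\xi\prod_{j=1}^N P_j(a_j|M^j,\xi)
\]
for all POVMs $M^1,\dots,M^N$ and all outcomes.
\end{defn*}

\noindent We do not require $\rho$ to be positive. Separable states are local, and so are mixtures of local operators.

\begin{defn*}
Thresholds: Let $G_{N,d}=\frac1d\sum_{i,j=0}^{d-1}\ket i\bra j^{\otimes N}$ be the GHZ state, and let $\Lambda_p(X)=pX+(1-p)\tr(X)\,\id/2$ be the qubit depolarizing channel. Put
\[
\omega_N(p)=\Lambda_p^{\otimes N}(G_{N,2}),\qquad \rho_{N,d}(v)=v\,G_{N,d}+(1-v)\,\id/d^N .
\]
Then $p_N$ is the supremum of the $p\in[0,1]$ for which $\omega_N(p)$ is local, and $v_{N,d}$ is the supremum of the $v\in[0,1]$ for which $\rho_{N,d}(v)$ is local.
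\end{defn*}

\noindent Both families are local everywhere below their thresholds, since extra noise can be absorbed into the POVMs or into the model.

In this work we close both gaps. Write
\[
\kappa=\frac2\pi,\qquad \kappa_d=\frac2\pi\sin\frac\pi d .
\]
Our main theorem consists of the following four statements, in which $N\ge2$.

\begin{enumerate}
\item \emph{Local noise.} We have $\kappa\le p_N\le 2^{1/N}\kappa$. The state $\omega_N(p)$ is local for every $N$ if and only if $p\le 2/\pi$.

\item \emph{Global noise, qubits.} We have
\[
2\kappa^N\big(1-5e^{-N/60}\big)\le v_{N,2}\le 2\kappa^N .
\]

\item \emph{Global noise, any dimension.} For every $d\ge2$,
\[
\frac{\kappa_d^{N-1}}{\binom d2+\kappa_d^{N-1}}\le v_{N,d}\le (d+o(1))\,\kappa_d^N ,
\]
where $o(1)$ refers to $N\to\infty$ at fixed $d$. In particular $\lim_{N}v_{N,d}^{1/N}=\frac2\pi\sin\frac\pi d$.

\item \emph{Local noise, next order.} There are constants $B_1,B_2>0$ such that, for all large $N$,
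\[
2\kappa^N\Big(1-\frac{B_1\ln^2N}{N}\Big)\le p_N^N\le 2\kappa^N\Big(1-\frac{B_2}{N}\Big).
\]
\end{enumerate}

The upper bounds in statements 1 and 2 are \.{Z}ukowski's. To our knowledge the remaining bounds are new. Every upper bound is witnessed by two-outcome projective measurements, so the four statements also hold for the thresholds defined with projective measurements only. We do not find the exact threshold for any fixed $N$, nor the exact prefactor for $d\ge3$.

Our models give each party a hidden angle and correlate only the sum of the angles. The main difficulty is to handle POVMs. Whether a given hidden ensemble that simulates all two-outcome measurements also simulates all POVMs has been studied for qubit steering \cite{nmvj,nng}. We prove that it does when the ensemble lies on a circle. To obtain the sharp prefactor we then cancel unwanted Fourier harmonics with rarely used auxiliary strategies. This idea goes back to Krivine \cite{krivine}, and was applied to equatorial GHZ correlations by Branciard and Gisin \cite{branciard}. What we add is a bound on these harmonics that holds uniformly over all POVMs.

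Section \ref{model} describes the models and Section \ref{analysis} derives the lower bounds from them. The upper bounds are proved in Section \ref{upper}, and Section \ref{applications} contains applications. Two self-contained arguments are placed in the appendices.

\section{Description of the local model}
\label{model}

Integrals over an angle are always normalized, so that $\int 1=1$, and we write $\hat f(k)=\int f(\lambda)e^{ik\lambda}$. A \emph{response} is a finite family $R=(R_a)_a$ of nonnegative measurable functions on the circle with $\sum_aR_a=1$. A party who holds the angle $\lambda$ outputs $a$ with probability $R_a(\lambda)$. The \emph{moments} of $R$ are the numbers
\[
m_a=\hat R_a(0),\qquad g_a=\hat R_a(1).
\]
For a set $A$ of outcomes, a subscript $A$ denotes the sum over $a\in A$.

Two functions govern which moments can occur:
\[
h(m)=\frac{\sin\pi m}{\pi}\quad(0\le m\le1),\qquad \Gamma(b)=\int|\cos\lambda-b|\quad(-1\le b\le1).
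\]
The function $h$ is concave and satisfies $h(m)=h(1-m)$. Since $\Gamma(0)=\kappa$ and $\Gamma'(b)=\kappa\arcsin b$, and since $\int\cos\lambda=0$, we have
\begin{equation}
\Gamma(b)\ge\kappa\Big(1+\frac{b^2}2\Big),\qquad \Gamma(b)\ge|b| .
\label{gamma}
\end{equation}
Let $f$ take values in $[0,1]$ and have mean $m$, and let $k\neq0$. With $b=\cos\pi m$ and a suitable phase $\psi$,
\begin{equation}
|\hat f(k)|=\int f(\lambda)\cos(k\lambda-\psi)\le bm+\int\max\{\cos\lambda-b,0\}=h(m).
\label{arc}
\end{equation}
For $k=1$ the indicator function of an arc attains equality.

Applying (\ref{arc}) to each $R_A$ gives necessary conditions on the moments of a response. In Appendix A we prove that they are also sufficient.

\begin{crit*}
Let $m_a\ge0$ and $g_a\in\mathbb C$ satisfy $\sum_am_a=1$ and $\sum_ag_a=0$. The following are equivalent.
\begin{enumerate}
\item[(i)] There is a response with moments $(m_a,g_a)_a$.
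\item[(ii)] $|g_A|\le h(m_A)$ for every set $A$ of outcomes.
\item[(iii)] $\sum_a|\re(e^{-i\psi}g_a)-b\,m_a|\le\Gamma(b)$ for all $\psi\in\R$ and $b\in[-1,1]$.
\end{enumerate}
\end{crit*}

Suppose now that each party has fixed one response for each POVM. Denote by $R^j$ the response that party $j$ uses for $M^j$, and by $(m^j_a,g^j_a)_a$ its moments. We shall generate the distribution
\begin{equation}
P_Q(a_1,\dots,a_N)=\prod_jm^j_{a_j}+Q\,\re\prod_jg^j_{a_j},
\label{target}
\end{equation}
with $Q$ as large as possible.

\paragraph{The basic model}
Let $K(x)=\sum_{k\in\mathbb Z}K_ke^{ikx}$ be a nonnegative function with $K_0=1$, real coefficients $K_k=K_{-k}$, and $\sum_k|K_k|<\infty$.
\begin{enumerate}
\item Draw angles $(\lambda_1,\dots,\lambda_N)$ with density $K(\lambda_1+\dots+\lambda_N)$.
\item Party $j$ outputs $a$ with probability $R^j_a(\lambda_j)$.
\end{enumerate}
The outputs have the distribution
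\begin{equation}
\prod_jm^j_{a_j}+2\sum_{k\ge1}K_k\,\re\prod_j\hat R^j_{a_j}(k).
\label{fourier}
\end{equation}
The choice $K(x)=1+Q\cos x$ generates $P_Q$ for every $Q\in[-1,1]$.

\paragraph{The model with one sinusoidal party}
Suppose that the responses of party 1 have no harmonics with $|k|\ge2$, so that $R^1_a(\lambda)=m^1_a+2\re(g^1_ae^{-i\lambda})$. Replace step 1 by
\begin{enumerate}
\item[1$'$.] Draw $\lambda_2,\dots,\lambda_N$ independently and uniformly, and put $\lambda_1=-(\lambda_2+\dots+\lambda_N)$.
\end{enumerate}
This generates $P_Q$ with $Q=2$.

\paragraph{The model with cancellation}
Suppose instead that there is $\theta\in(0,1)$, the same for all POVMs, such that every response used satisfies
\begin{equation}
|\hat R_A(k)|\le\theta\,h(m_A)\qquad\text{for all sets $A$ and all }k\ge2 .
\label{damped}
\end{equation}
By part (ii) of the Criterion, for each $k\ge2$ there is a response $R^{[k]}$ with moments $(m_a,\hat R_a(k)/\theta)_a$. Put
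\[
q=1-\theta^{N/2},\qquad Z=1+2\theta^N\sum_{k\ge2}q^k\le1+2\theta^{N/2},
\]
and let shared randomness choose among the following branches.
\begin{enumerate}
\item With probability $1/Z$, run the basic model with the responses $R$ and the Poisson kernel $K_k=q^{|k|}$.
\item With probability $2\theta^Nq^k/Z$, for each $k\ge2$, run the basic model with the responses $R^{[k]}$ and $K(x)=1-\cos x$.
\end{enumerate}
The $k$th auxiliary branch yields $\prod_jm^j_{a_j}-\theta^{-N}\re\prod_j\hat R^j_{a_j}(k)$, so it cancels the $k$th term of (\ref{fourier}) in the main branch exactly. What remains is $P_Q$ with $Q=2q/Z\ge 2(1-3\theta^{N/2})$. Mixing with $P_0$, we generate $P_Q$ whenever
\begin{equation}
0\le Q\le2\big(1-3\theta^{N/2}\big).
\label{Qbound}
\end{equation}

\section{Analysis of the model}
\label{analysis}

We now choose responses for which (\ref{target}) is the Born rule. For qubits, define
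\[
\tau_z=\frac{\id+z\sigma_3}2,\qquad C=\ket0\bra1,\qquad \Omega(z,V)=\tau_z^{\otimes N}+\frac V2\big(C^{\otimes N}+C^{\dagger\otimes N}\big).
\]
The two families of qubit states can be written as
\begin{align}
\omega_N(p)&=\tfrac12\,\Omega(p,p^N)+\tfrac12\,\Omega(-p,p^N),\label{decomp1}\\
\rho_{N,2}(v)&=(1-v)\,\Omega\Big(0,\frac v{1-v}\Big)+\frac v2\big(\tau_1^{\otimes N}+\tau_{-1}^{\otimes N}\big).\label{decomp2}
\end{align}
If the response assigned to each POVM $M$ has the moments
\begin{equation}
m_a=\tr(\tau_zM_a),\qquad g_a=r\tr(CM_a),
\label{moments}
\end{equation}
then $P_Q$ is the Born rule for $\Omega(z,Qr^N)$.

\subsection{Responses for qubit POVMs}
\label{qubit}

Write $M_a=c_a(\id+\vec n_a\cdot\vec\sigma)$, where $c_a\ge0$, $\|\vec n_a\|\le1$, $\sum_ac_a=1$ and $\sum_ac_a\vec n_a=0$. Then
\[
\tr(\tau_zM_a)=c_a(1+zn_{a3}),\qquad \tr(CM_a)=c_a(n_{a1}+in_{a2}).
\]
Let $\Sigma=\sum_ac_a\vec n_a\vec n_a^{\,T}$, a positive semidefinite matrix of trace at most 1. As in \cite{zzbc}, we work in axes adapted to $\Sigma$. A rotation about the third axis multiplies all the numbers $\tr(CM_a)$ by a common phase. This can be undone by shifting $\lambda$, which does not affect (\ref{damped}). We may thus assume
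\begin{equation}
\Sigma_{12}=0,\qquad\Sigma_{22}\le\Sigma_{11}.
\label{axes}
\end{equation}

We claim that there is a response with the moments
\begin{equation}
m_a=c_a(1+zn_{a3}),\qquad g_a=\kappa\,c_a(\gamma_1n_{a1}+i\gamma_2n_{a2}),
\label{aniso}
\end{equation}
where $|z|\le1$ and $\gamma_1,\gamma_2\ge 0$, provided that some $\beta\in[0,1]$ and $\Delta\ge0$ satisfy
\begin{equation}
z^2+\beta\le\kappa^2(1+\Delta),\qquad\gamma_1^2\le1-\Delta^2,\qquad\Big(1-\frac\beta2\Big)\gamma_2^2\le1-\Delta^2 .
\label{conditions}
\end{equation}

We verify part (iii) of the Criterion. Its left-hand side is
\[
L=\sum_ac_a|\vec w\cdot\vec n_a-b|,\qquad\vec w=(\kappa\gamma_1\cos\psi,\ \kappa\gamma_2\sin\psi,\ -bz).
\]
If $\|\vec w\|\le|b|$, all the numbers $\vec w\cdot\vec n_a-b$ have the same sign, so $L=|b|\le\Gamma(b)$. Otherwise we bound $L$ in two ways.
\begin{enumerate}
\item For $|x|\le\|\vec w\|$, convexity gives $|x-b|\le\|\vec w\|-bx/\|\vec w\|$. Putting $x=\vec w\cdot\vec n_a$ and averaging, we obtain
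\begin{equation}
L^2\le w_1^2+w_2^2+w_3^2 .
\label{first}
\end{equation}
\item By the Cauchy--Schwarz inequality, $L^2\le\vec w^{\,T}\Sigma\vec w+b^2$. The triangle inequality and (\ref{axes}) give
\begin{align*}
\sqrt{\vec w^{\,T}\Sigma\vec w}&\le\sqrt{w_1^2\Sigma_{11}+w_2^2\Sigma_{22}}+|w_3|\sqrt{\Sigma_{33}}\\
&\le\sqrt{w_1^2+w_2^2/2}\,\sqrt{\Sigma_{11}+\Sigma_{22}}+|w_3|\sqrt{\Sigma_{33}} .
\end{align*}
Using Cauchy--Schwarz once more, together with $\tr\Sigma\le1$, we obtain
\begin{equation}
L^2\le w_1^2+\tfrac12w_2^2+w_3^2+b^2 .
\label{second}
\end{equation}
\end{enumerate}
Add (\ref{first}) and (\ref{second}) with weights $1-\beta$ and $\beta$. By (\ref{conditions}) and (\ref{gamma}),
\[
L^2\le\kappa^2\big[1-\Delta^2+(1+\Delta)b^2\big]=\kappa^2\Big[\Big(1+\frac{b^2}2\Big)^2-\Big(\frac{b^2}2-\Delta\Big)^2\Big]\le\Gamma(b)^2 .
\]
This proves the claim.

Now take $\beta=\Delta=0$ and $\gamma_1=\gamma_2=1$. For $|z|\le\kappa$, every POVM then has a response with the moments (\ref{moments}) and $r=\kappa$. The basic model therefore shows that
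\begin{equation}
\Omega(z,V)\ \text{ is local whenever }\ |z|\le\kappa\ \text{ and }\ |V|\le\kappa^N .
\label{basic}
\end{equation}
By (\ref{decomp1}), $\omega_N(p)$ is local for every $N$ when $p\le\kappa$. This is the lower bound in statement 1.

\subsection{Damping the higher harmonics}
\label{damping}

To gain a factor 2 in (\ref{basic}) we need responses that satisfy (\ref{damped}). The conditions (\ref{conditions}) allow $\gamma_2>1$, so there is room to spare along the second axis. We use it to mix in a square wave along the first axis, whose higher harmonics are small.

Fix $z$ and $0<\eta\le1/10$, and put
\begin{equation}
\Delta=\max\Big\{0,\ \frac{z^2}{\kappa^2(1-\eta)^2}+\pi^2\eta-1\Big\}.
\label{Delta}
\end{equation}
Assume $\Delta\le1/2$, which implies $|z|\le1-\eta$, and let $\gamma=\sqrt{1-\Delta^2}$. Apply the claim of Section \ref{qubit} with $z/(1-\eta)$ in place of $z$ and with
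\[
\beta=4\eta,\qquad\gamma_1=\frac{\gamma-\eta}{1-\eta},\qquad\gamma_2=\frac\gamma{1-\eta}.
\]
The conditions (\ref{conditions}) hold because $\beta/\kappa^2=\pi^2\eta$, $0\le\gamma_1\le\gamma$ and $1-2\eta\le(1-\eta)^2$. Call the resulting response $R'$, and let $m'_a=\hat R'_a(0)$. Define two further responses by
\[
S_a(\lambda)=c_a(1+n_{a1}\sgn\cos\lambda),\qquad R=(1-\eta)R'+\eta S .
\]
The moments of $S$ are $(c_a,\kappa c_an_{a1})_a$. Hence $R$ has the moments (\ref{moments}) with $r=\kappa\gamma$.

Let $k\ge2$. The Fourier series of the square wave and (\ref{arc}) give $|\hat S_A(k)|\le\frac13|\hat S_A(1)|\le\frac13h(c_A)$. Applying (\ref{arc}) to $R'_A$ and using the concavity of $h$, we find
\[
|\hat R_A(k)|\le(1-\eta)h(m'_A)+\frac\eta3h(c_A)\le h(m_A)-\frac{2\eta}3h(c_A).
\]
Moreover $h(m_A)\le2h(c_A)$. To see this, we may pass to the complement of $A$ and assume $c_A\le1/2$. If $m_A\le c_A$, the inequality holds because $h$ increases on $[0,1/2]$. Otherwise it holds because $m_A\le2c_A$ and $h(m)/m$ decreases.

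Thus (\ref{damped}) holds with $\theta=1-\eta/3$, whatever the POVM. Since $\theta^{N/2}\le e^{-\eta N/6}$, the model with cancellation shows, through (\ref{Qbound}), that
\begin{equation}
\Omega(z,V)\ \text{ is local whenever }\ 0\le V\le2\kappa^N(1-\Delta^2)^{N/2}\big(1-3e^{-\eta N/6}\big).
\label{sharp}
\end{equation}

For global noise take $z=0$ and $\eta=1/10$. Then $\Delta=0$, because $\pi^2<10$, and so
\begin{equation}
\Omega(0,V)\ \text{ is local whenever }\ 0\le V\le2\kappa^N\big(1-3e^{-N/60}\big).
\label{white}
\end{equation}
For such $V$, Eq.~(\ref{decomp2}) gives $v_{N,2}\ge V/(1+V)\ge V(1-V)$. As $V\le2\kappa^N\le2e^{-N/60}$, the lower bound in statement 2 follows. (When the range in (\ref{white}) is empty, that bound is negative and there is nothing to prove.)

For local noise take $\eta=6\ln N/N$, with $N$ large. Uniformly in $|z|\le2^{1/N}\kappa$, Eq.~(\ref{Delta}) gives $\Delta=O(\ln N/N)$. The upper limit in (\ref{sharp}) is then at least
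\[
V_N=2\kappa^N\Big(1-\frac{B_1\ln^2N}N\Big)
\]
for an absolute constant $B_1$. Choose $p=V_N^{1/N}\le2^{1/N}\kappa$. Both terms of (\ref{decomp1}) are local, which gives the lower bound in statement 4.

\subsection{Arbitrary local dimension}
\label{qudit}

Fix two distinct levels $i,j$ of $\mathbb C^d$ and let $C_{ij}=\ket i\bra j$. To a POVM $M$ we associate the numbers
\begin{equation}
m_a=\frac{\tr M_a}d,\qquad g_a=\kappa_d\tr(C_{ij}M_a).
\label{quditmoments}
\end{equation}
For every set $A$ we have $0\le M_A\le\id$. An off-diagonal entry of $M_A$ is therefore bounded in modulus by each of $\frac12$, $\frac12\tr M_A$ and $\frac12\tr(\id-M_A)$. Since $\kappa_d=2h(1/d)$,
\[
|g_A|\le h(1/d)\,\min\{1,\ d\,m_A,\ d(1-m_A)\}\le h(m_A).
\]
The last step holds because the middle expression is the piecewise linear interpolation of the concave function $h$ at $0,\frac1d,1-\frac1d,1$. By part (ii) of the Criterion, (\ref{quditmoments}) are the moments of a response.

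Let parties $2,\dots,N$ use these responses. Party 1 uses the sinusoidal response
\[
R^1_a(\lambda)=\frac1d\tr\big[M_a\big(\id+e^{-i\lambda}C_{ij}+e^{i\lambda}C_{ji}\big)\big],
\]
which is nonnegative and has $g^1_a=\tr(C_{ij}M_a)/d$. The model with one sinusoidal party shows that
\[
\frac{\id}{d^N}+\frac{\kappa_d^{N-1}}d\big(C_{ij}^{\otimes N}+C_{ji}^{\otimes N}\big)
\]
is local. Averaging over the $\binom d2$ pairs of levels, we see that
\[
\frac{\id}{d^N}+\frac Vd\sum_{i\ne j}C_{ij}^{\otimes N},\qquad V=\kappa_d^{N-1}\Big/\binom d2,
\]
is local. Mix this operator, with weight $1/(1+V)$, with the separable state $\frac1d\sum_i\ket i\bra i^{\otimes N}$. The result is $\rho_{N,d}(V/(1+V))$, which proves the lower bound in statement 3.

\section{Can the models be improved?}
\label{upper}

We now show that little room is left. Each party makes two-outcome projective measurements labelled by an angle $\phi$. In a local model, and for a fixed value of the hidden variable, let $f_j(\phi)\in[0,1]$ be the probability that party $j$ reports the first outcome. Any inequality that holds for all such functions, and whose two sides are affine in each party's functions, becomes a Bell inequality when averaged over the hidden variable.

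The continuum of settings is only a convenience. If $\phi$ is rounded to a multiple of $2\pi/n$, the $f_j$ become step functions and each inequality involves finitely many settings. As $n\to\infty$ the quantum values converge to those computed below. In particular, no measurability in $\phi$ has to be assumed.

\paragraph{An inequality for every dimension}
Let $\Pi_\phi$ project onto $(\ket0+e^{i\phi}\ket1)/\sqrt2\in\mathbb C^d$, and let each party measure $\{\Pi_\phi,\id-\Pi_\phi\}$. The tangent to $h$ at $1/d$,
\[
T(m)=\frac1\pi\sin\frac\pi d+\Big(m-\frac1d\Big)\cos\frac\pi d,
\]
lies above $h$ on $[0,1]$. By (\ref{arc}), every local model therefore satisfies
\begin{equation}
\re\,\E\prod_j\hat f_j(-1)\le\E\prod_jT\big(\hat f_j(0)\big).
\label{bell1}
\end{equation}
For $d=2$ the function $T$ is the constant $1/\pi$, and (\ref{bell1}) is \.{Z}ukowski's inequality \cite{zukowski}. For $d\ge3$ the right-hand side involves the marginals.

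Since $\int\Pi_\phi e^{-i\phi}=\frac12\ket1\bra0$, the left-hand side of (\ref{bell1}) equals $2^{-N}v/d$ for $\rho_{N,d}(v)$, and $2^{-N}p^N/2$ for $\omega_N(p)$. For qubits, locality thus forces $v\le2\kappa^N$ and $p^N\le2\kappa^N$. This completes the proofs of statements 1 and 2.

For general $d$, the quantum value of the right-hand side is $\tr(\rho_{N,d}(v)D^{\otimes N})$, where
\[
D=T\big(\tfrac12\ket0\bra0+\tfrac12\ket1\bra1\big).
\]
The operator $D$ is diagonal, its entries lie in $[0,T(1/2)]$, and $\tr D/d=T(1/d)=\kappa_d/2$. Locality therefore implies
\[
\frac vd\le(1-v)\kappa_d^N+v\,s_d^N,\qquad s_d=2T(1/2)=\frac2\pi\sin\frac\pi d+\Big(1-\frac2d\Big)\cos\frac\pi d .
\]
We have $s_d<1$, because $\sin(\pi/d)<\pi/d$. Hence
\[
v_{N,d}\le\frac{d\,\kappa_d^N}{1-d\,s_d^N}
\]
as soon as $d\,s_d^N<1$. This completes the proof of statement 3.

\paragraph{An inequality with tilted settings}
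Under local noise the correlations along $\sigma_3$ remain strong, and they can be put to use. Let the qubit measurements have the Bloch vectors $(\cos\alpha\cos\phi,\cos\alpha\sin\phi,\sin\alpha)$, at the two latitudes $\alpha=0$ and $\alpha=\alpha_0=N^{-1/2}$. Call the corresponding functions $f_j$ and $\tilde f_j$. For a parameter $0<\mu\le1/2$, define
\[
y_j=\pi\Big(\int\tilde f_j-\frac12\Big),\qquad \zeta_j=\pi\int\big[(1-\mu)f_j+\mu\tilde f_j\big]e^{-i\phi},\qquad\varphi(y)=1-\mu+\mu\cos y .
\]
Then $|y_j|\le\pi/2$, and (\ref{arc}) gives $|\zeta_j|\le\varphi(y_j)$. With $t=p/\kappa$ and $y_0=t\sin\alpha_0$, the quantum values for $\omega_N(p)$ are
\begin{equation}
\E\prod_{j=1}^N\zeta_j=\frac{t^N}2\varphi(\alpha_0)^N,\qquad\E\prod_{j\in J}y_j=y_0^{|J|}\quad\text{for $|J|$ even}.
\label{qvalues}
\end{equation}
Note that $Ny_0^2\le t^2\le4$.

In Appendix B we find an absolute constant $\mu$ with the following property. For all large $N$ there is a polynomial $H(y_1,\dots,y_N)$, affine in each variable and with terms of degrees 0, 2 and 4 only, such that
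\begin{equation}
\prod_j\varphi(y_j)\le H(y_1,\dots,y_N)\ \text{ on }[-\tfrac\pi2,\tfrac\pi2]^N,\qquad H(y_0,\dots,y_0)=\varphi(y_0)^N .
\label{majorant}
\end{equation}
Thus $\re\,\E\prod_j\zeta_j\le\E H$ is a Bell inequality. By (\ref{qvalues}), locality of $\omega_N(p)$ implies
\begin{equation}
\frac{p^N}{2\kappa^N}=\frac{t^N}2\le\Big(\frac{\varphi(y_0)}{\varphi(\alpha_0)}\Big)^N .
\label{bell2}
\end{equation}

If $t\le1+\frac1{2N}$, then $t^N/2\le\sqrt e/2<0.83$. Otherwise
\[
y_0\ge\alpha_0\Big(1+\frac1{2N}\Big)\Big(1-\frac1{6N}\Big)\ge\alpha_0\Big(1+\frac1{4N}\Big),
\]
so that $\cos\alpha_0-\cos y_0\ge(y_0-\alpha_0)\sin\alpha_0\ge1/(5N^2)$. Then (\ref{bell2}) gives $t^N/2\le e^{-\mu/(5N)}$. In either case $t^N/2\le1-\mu/(10N)$, which completes the proof of statement 4.

Equatorial measurements cannot distinguish $\omega_N(p)$ from $\Omega(0,p^N)$. By (\ref{white}), they reveal no nonlocality for $p^N\le2\kappa^N(1-3e^{-N/60})$. For all large $N$ there is hence an interval of $p$ in which $\omega_N(p)$ is nonlocal, although all its equatorial correlations are local.

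\section{Applications}
\label{applications}

\subsection{Incompatible measurements that no GHZ state detects}

Pl\'avala, G\"uhne and Quintino \cite{pgq} proved that every finite incompatible set of qubit POVMs violates a Bell inequality when sufficiently many parties perform it on a suitable state. GHZ states do not suffice for this purpose, even if arbitrary amplitudes and arbitrary local bases are allowed.

Indeed, $\Lambda_p^{\otimes N}$ maps the state $\cos\vartheta\,\ket{0\cdots0}+\sin\vartheta\,\ket{1\cdots1}$ to
\[
\cos^2\vartheta\ \Omega(p,\,p^N\sin2\vartheta)+\sin^2\vartheta\ \Omega(-p,\,p^N\sin2\vartheta),
\]
which is local for $p\le2/\pi$ by (\ref{basic}). The channel $\Lambda_p$ is self-adjoint and commutes with unitary conjugations. So the local bases are irrelevant, and the noise can be moved to the measurements. The three noisy Pauli measurements $\{(\id\pm p\,\sigma_k)/2\}$, $k=1,2,3$, are well known to be incompatible for $p>1/\sqrt3$. For
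\[
0.577\ldots=\frac1{\sqrt3}<p\le\frac2\pi=0.636\ldots
\]
they are thus incompatible, and yet local on every GHZ state of any number of qubits.

\subsection{Activation in star networks}

Let a central party share a two-qubit isotropic state of visibility $p$ with each of $N$ outer parties, and measure in the GHZ basis. Every outcome leaves the outer parties in the state $\omega_N(p)$, up to local Pauli operators. This protocol is used to activate nonlocality \cite{network,symmetric}, and by \.{Z}ukowski's inequality it succeeds for every $p>2/\pi$ once $N$ is large. Statement 1 shows that $2/\pi$ is its exact limit. For $p\le2/\pi$ the conditional states are local, whatever the number of outer parties and whatever POVMs they use.

\subsection{Three qubits}

The same responses give an explicit model for the three-qubit state considered in \cite{bnv}. Choose a sign $\pm$ and one of the three parties uniformly at random. The chosen party answers by the Born rule for the Bloch vector $(r\cos\lambda,r\sin\lambda,\pm\frac12)$, where $r\le\sqrt3/2$. This response is sinusoidal, with $g_a=\frac r2\tr(CM_a)$. The other two parties use the responses of Section \ref{qubit} with $z=\pm\kappa$.

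The model with one sinusoidal party then reproduces the operator
\[
\frac18\Big(\id+\frac{\kappa+\kappa^2}3\sum_{i<j}\sigma_3^{(i)}\sigma_3^{(j)}\Big)+\frac{r\kappa^2}2\big(C^{\otimes3}+C^{\dagger\otimes3}\big).
\]
For $r=(1+\pi/2)/3$, which is less than $\sqrt3/2$, this is $\rho_{3,2}(v)$ with
\[
v=\frac{\kappa+\kappa^2}3=\frac{2\pi+4}{3\pi^2}=0.347\ldots
\]
The model covers all POVMs, well above the separability threshold $1/5$. For projective measurements alone, the numerical model in the corrected version of \cite{fw} goes further and reaches $0.4637$.

\section*{Appendix A: proof of the Criterion}

\emph{(i) implies (ii).} This is (\ref{arc}) applied to $R_A$.

\medskip
\noindent\emph{(ii) implies (iii).} Fix $\psi$ and $b$, and let $A$ be the set of outcomes with $\re(e^{-i\psi}g_a)>b\,m_a$. By (ii) there is a function $f$ with values in $[0,1]$ such that $\hat f(0)=m_A$ and $\hat f(1)=g_A$. Indeed, one can mix the constant $m_A$ with the indicator function of a suitably placed arc of measure $m_A$. Then
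\[
\sum_a\big|\re(e^{-i\psi}g_a)-b\,m_a\big|=2\big[\re(e^{-i\psi}g_A)-b\,m_A\big]+b=\int\big(\cos(\lambda-\psi)-b\big)(2f-1)\le\Gamma(b).
\]

\medskip
\noindent\emph{(iii) implies (i).} Take $b=1$. The numbers $m_a-\re(e^{-i\psi}g_a)$ have sum 1, and their absolute values have sum at most $\Gamma(1)=1$. They are therefore nonnegative for every $\psi$, that is, $|g_a|\le m_a$. Write $g_a=m_aw_a$ with $w_a$ in the closed unit disk. Every real affine function $\ell$ on the plane satisfies
\begin{equation}
\sum_am_a\ell(w_a)=\int\ell(e^{i\lambda}),\qquad\sum_am_a|\ell(w_a)|\le\int|\ell(e^{i\lambda})| .
\label{ridge}
\end{equation}
The equality restates $\sum_am_a=1$ and $\sum_ag_a=0$. The inequality is a multiple of (iii) if $\ell$ changes sign on the disk, and follows from the equality otherwise.

The moments of all responses with the given outcome set form a convex set, which is compact by weak-$*$ compactness in $L^\infty$. A real linear functional of the moments has the form $\sum_a\int R_a(\lambda)\ell_a(e^{i\lambda})$, with affine functions $\ell_a$. Its maximum over all responses is $\int F(e^{i\lambda})$, where $F=\max_a\ell_a$. Its value at the given data is $\sum_am_a\ell_a(w_a)\le\sum_am_aF(w_a)$. By the separating hyperplane theorem, it suffices to prove that
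\begin{equation}
\sum_am_aF(w_a)\le\int F(e^{i\lambda})
\label{convexorder}
\end{equation}
for every convex Lipschitz function $F$ on the plane. Up to this point the argument is the classical one for the convex order \cite{strassen}. The next step is special to two dimensions.

Circumscribe a regular $n$-gon about the unit circle, with vertices $u_1,\dots,u_n$. On this polygon define
\[
F_n(w)=\min\Big\{\sum_it_iF(u_i)\ :\ t_i\ge0,\ \sum_it_i=1,\ \sum_it_iu_i=w\Big\}.
\]
By convexity, $F\le F_n$. Each point of the circle is a convex combination of three consecutive vertices, all at distance $O(1/n)$ from it. Hence $F_n\le F+O(1/n)$ on the circle.

The graph of $F_n$ is the lower boundary of the convex hull of the points $(u_i,F(u_i))\in\R^3$. So $F_n$ is convex and piecewise affine, and its pieces are polygons with vertices among the $u_i$. They are separated by diagonals $D_1,\dots,D_s$ of the $n$-gon, no two of which meet in its interior.

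Let $2L_k$ be the difference of the two affine functions that meet along $D_k$. Near an interior point of $D_k$, the function $F_n$ is the larger of the two, which is their average plus $|L_k|$. The line $L_k=0$ meets the $n$-gon exactly in $D_k$, so $|L_k|$ is locally affine everywhere else. It follows that $F_n-\sum_k|L_k|$ is locally affine throughout the interior of the $n$-gon, and hence affine. That is,
\[
F_n=L_0+\sum_{k=1}^s|L_k|
\]
with $L_0,\dots,L_s$ affine. Applying (\ref{ridge}) term by term, we obtain
\[
\sum_am_aF(w_a)\le\sum_am_aF_n(w_a)\le\int F_n(e^{i\lambda})\le\int F(e^{i\lambda})+O(1/n).
\]
Letting $n\to\infty$ proves (\ref{convexorder}).

\section*{Appendix B: construction of the polynomial $H$}

Let $N\ge4$ and $u_0=Ny_0^2\le4$. We prove (\ref{majorant}). The implied constants below are absolute. For $(y_1,\dots,y_N)\in[-\frac\pi2,\frac\pi2]^N$ put
\[
\bar y=\frac1N\sum_jy_j,\qquad\delta_j=y_j-\bar y,\qquad\nu=\frac1N\sum_j\delta_j^2\le\frac{\pi^2}4,\qquad u=N\bar y^2,
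\]
and define $\Phi(u)=\varphi(\sqrt{u/N})^N$ for $0\le u\le N\pi^2/4$.

On $[0,\pi^2/4]$, the function $x\mapsto\cos\sqrt x$ has first derivative in $[-\frac12,0]$ and second derivative at most $\frac1{12}$. Since $0<\varphi\le1$, it follows that
\begin{equation}
\Phi(0)=1,\qquad|\Phi'|\le\frac\mu2,\qquad\Phi''\le\frac\mu{12N}+\frac{\mu^2}4\le\mu .
\label{Phi}
\end{equation}
On $[-\frac\pi2,\frac\pi2]$ we also have $(\ln\varphi)''\le-\mu\cos y-\mu^2\sin^2y\le-\mu^2$. Expanding $\ln\varphi$ about $\bar y$ gives
\begin{equation}
\prod_j\varphi(y_j)\le\Phi(u)\,e^{-\mu^2N\nu/2}.
\label{logconcave}
\end{equation}

Let $e_k$ be the $k$th elementary symmetric polynomial in $N$ variables, and let $\bar e_k=e_k/\binom Nk$. We define
\[
U=N\bar e_2(y),\qquad W=N^2\bar e_4(y),\qquad H=\Phi(u_0)+\Phi'(u_0)(U-u_0)+\mu\,(W-2u_0U+u_0^2).
\]
This polynomial is affine in each variable and has terms of degrees 0, 2 and 4 only. At $(y_0,\dots,y_0)$ we have $U=u_0$ and $W=u_0^2$, so $H=\Phi(u_0)=\varphi(y_0)^N$ there.

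It remains to bound $H$ from below. As $\sum_j\delta_j=0$, Newton's identities read
\[
e_1(\delta)=0,\qquad e_2(\delta)=-\frac{N\nu}2,\qquad e_3(\delta)=\frac13\sum_j\delta_j^3,\qquad e_4(\delta)=\frac{N^2\nu^2}8-\frac14\sum_j\delta_j^4 .
\]
Since $|\delta_j|\le\pi$, we get $\bar e_2(\delta)=O(\nu/N)$, while $\bar e_3(\delta)$ and $\bar e_4(\delta)$ are $O(\nu/N^2)$. The expansion $\bar e_k(y)=\sum_i\binom ki\bar y^{\,k-i}\bar e_i(\delta)$ then gives
\[
U=u+O(\nu),\qquad W=u^2+O\big((1+u)\nu\big).
\]
Combining this with (\ref{Phi}) and Taylor's theorem at $u_0$, we find an absolute constant $B\ge1$ such that
\begin{equation}
H\ge\Phi(u)+\frac\mu2(u-u_0)^2-B\mu(1+u)\nu .
\label{Hlower}
\end{equation}

Choose an absolute constant $u_1\ge4$ such that $\frac12(u-4)^2\ge B(1+u)\pi^2/4$ for all $u\ge u_1$. Then fix
\[
\mu=\frac1{\pi^2B(1+u_1)},\qquad N\ge\frac{8B(1+u_1)}\mu .
\]
We distinguish two cases.
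\begin{enumerate}
\item If $u\ge u_1$, then (\ref{Hlower}) and (\ref{logconcave}) give $H\ge\Phi(u)\ge\prod_j\varphi(y_j)$.
\item If $u\le u_1$, then $\Phi(u)\ge1-\mu u_1/2\ge1/2$. By (\ref{logconcave}), the inequality $1-e^{-x}\ge\frac12\min\{1,x\}$, and the choice of $\mu$ and $N$,
\[
\Phi(u)-\prod_j\varphi(y_j)\ge\frac14\min\Big\{1,\frac{\mu^2N\nu}2\Big\}\ge B\mu(1+u_1)\nu .
\]
Together with (\ref{Hlower}), this again gives $H\ge\prod_j\varphi(y_j)$.
\end{enumerate}
This proves (\ref{majorant}).

\end{document}
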